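# Slow Greedy Separation: Sharp Exponents under Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor Separation Learning (TSL) approximates a regression function by signed sums of positive separable products. Its approximation theory is an $O(r^{-1/2})$ bound for the orthogonal greedy algorithm with exact selection, valid for anchored targets with an integrable mixed derivative and for every absolutely continuous feature distribution. We show that in dimension $p\ge4$ no amount of smoothness improves the exponent.

For $p\ge6$, we give a smooth target that is a single signed product and whose greedy error, in the worst case over distributions, has exact order $r^{-1/2}$. Without the positivity constraint, the algorithm recovers this target in one step.

For $p\ge4$, we give one $C^\infty$ target and one distribution for which the greedy error is $r^{-1/2-o(1)}$, with or without positivity, although the best $r$-term error decays faster than every power of $r$. The density takes only the values $0,1,2$, and any three features are independent and uniform. Both lower bounds hold for every way of breaking ties and refitting coefficients.

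## 1. Introduction

A separable model is readable only while it has few terms, so the number of terms that its fitting procedure needs is a central quantity. Liu and Hiabu (2026) study this number for TSL through the orthogonal greedy algorithm (OGA) over nonnegative products. Suppose that $P_X$ is absolutely continuous on $[0,1]^p$ and that $f\in\mathcal W^{(1,1)}_{\rm mix}$ is *anchored*, meaning that it vanishes whenever a coordinate is zero. Their Proposition 6.1 states that

$$\|f-f_r\|_{L^2(P_X)}\le \frac{2\|D_{(1,\dots,1)}f\|_{L^1}}{\sqrt r}. \tag{1}$$

There are reasons to expect much more. The proof uses only indicators of orthants, a very small part of the dictionary. Smooth targets also have much better $r$-term approximations than (1) suggests. We show that the algorithm need not find them.

The obstruction comes from feature dependence. In our examples the target has two descriptions on the support of the data: a short one in terms of *label* features, and a long one in terms of two *proxy* features. At every step, every globally optimal product uses the long description.

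We make three contributions.

- **Exact order and the cost of positivity.** For $p\ge6$, the bound (1) is sharp up to a constant, in the worst case over $P_X$, on one smooth signed product. The selected factors are constant in all four features in which that product varies on the support (Theorem 5.1).
- **Smoothness does not help.** For $p\ge4$, the exponent $1/2$ is attained by a single $C^\infty$ target under a single distribution with bounded density and three-wise independent features. This also holds for the unconstrained rank-one dictionary (Theorem 5.2).
- **An invariance principle.** We give two inequalities that together confine all greedy maximizers to the proxy features (Proposition 4.1). Lower bounds then follow from matrix rank, without computing the greedy trajectory.

## 2. Related Work

### 2.1 Greedy Approximation

DeVore and Temlyakov (1996) proved the rate $r^{-1/2}$ for the OGA on the convex hull of a general dictionary, and Barron et al. (2008) extended it to the form used in (1). DeVore and Temlyakov also designed a dictionary on which the pure greedy algorithm is slow for a two-term target.

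Siegel and Xu (2022) obtained faster OGA rates when the convex hull of the dictionary has small entropy, with matching examples built from scaled orthonormal bases. Their theorem does not cover all normalized products, which form a noncompact set. The examples in these works choose the dictionary. Here it is prescribed, and the selected product must beat every other product.

### 2.2 Separable Approximation

Bazarkhanov and Temlyakov (2015) bound best $r$-term separable errors on mixed smoothness classes, with exponents that grow with the smoothness. Le Bris, Lelièvre and Maday (2009) prove convergence and upper rates for greedy separated representations. Stegeman and Comon (2010) show that removing a best rank-one term can increase tensor rank.

For matrices, Wang et al. (2015) prove a size-dependent linear rate for a related pursuit. Axiotis and Sviridenko (2021) transfer lower bounds from sparse optimization to greedy low-rank optimization of convex objectives. We know of no published lower bound that matches (1) for the dictionary of all products in a fixed dimension.

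Parity targets are also known to defeat greedy trees (Tan, Klusowski and Balasubramanian, 2024). A tree split examines one feature at a time, whereas the selection studied here optimizes all factors jointly.

### 2.3 Tools

We use the trace bound for the rank of perturbed identity matrices (see Alon, 2009), the spectral bound for Hadamard matrices behind Lindsey's lemma, and the theorem of Motzkin and Straus (1965). We also use the random tournaments of Erdős and Moser (1964), amplified by lexicographic products as in Abbott (1972).

## 3. Setting

Norms and inner products are those of $L^2(P_X)$ unless stated otherwise. Let $\mathcal D^\pm$ be the set of unit-norm products $\prod_jh_j(x_j)$ with measurable real factors, and let $\mathcal D^+$ be the subset with nonnegative factors.

A *greedy run* over a dictionary $\mathcal D$ starts at $f_0=0$ and satisfies

$$g_r\in\operatorname*{arg\,max}_{g\in\mathcal D}|\langle f-f_{r-1},g\rangle|,\qquad f_r\in\operatorname{span}(g_1,\dots,g_r).$$

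If the residual vanishes, the approximation stays fixed from then on. The coefficients are unrestricted, so this definition includes pure greedy, shrunken and penalized updates. The OGA takes $f_r$ to be the orthogonal projection of $f$ onto the span.

Liu and Hiabu use step-function factors. For smooth targets a maximizer need not exist in that class, so we allow measurable factors. The proof of (1) requires only that the dictionary contain the normalized orthant indicators, and it therefore applies to both $\mathcal D^+$ and $\mathcal D^\pm$. Theorem 5.1 also establishes sharpness for the original step-function dictionary.

## 4. Coupling Labels to Proxies

Fix one of the two dictionaries, and call a product *admissible* if it obeys that dictionary's sign constraint.

A *proxy system* is a probability measure $\mu$ on pairs $(\xi,\xi')$ from a countable set, together with a function $F(\xi,\xi')\in\{\pm1\}$. Write $\mathbf 1_t$ for the indicator of $\{F=t\}$. For $\rho\in L^2(\mu)$, let $\sigma(\rho)$ be the supremum of $|\langle\rho,g\rangle_\mu|/\|g\|_\mu$ over nonzero admissible products $g=u(\xi)v(\xi')$ in $L^2(\mu)$. The system is **$\Lambda$-stable** if

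$$|\langle\rho,g\mathbf 1_t\rangle_\mu|\le\Lambda\,\sigma(\rho)\,\|g\mathbf 1_t\|_\mu \tag{2}$$

for all $\rho$, both signs $t$, and all admissible $g$ with $g\mathbf 1_t\in L^2(\mu)$. Thus access to the value of $F$ improves the best correlation by a factor of at most $\Lambda$.

A *label system* is a finite product set $Z$ with a function $H:Z\to\{\pm1\}$ that takes each value equally often. Let $\pi_t$ be uniform on $\{H=t\}$. For a product $w$ on $Z$, put

$$m_t=\mathbb E_{\pi_t}w,\qquad q_t=\mathbb E_{\pi_t}w^2 .$$

The system is **$\Lambda$-hiding** if, for every nonconstant admissible $w$, there is a real $c$ such that

$$|c|\sqrt{D_+^2+D_-^2}+\Lambda\sum_{t}|m_t-c|D_t<\sqrt{q_+D_+^2+q_-D_-^2} \tag{3}$$

for all $D_+,D_-\ge0$ for which the right side is positive. Thus the variance that $w$ introduces outweighs its information about $H$.

To *couple* the systems, draw $(\xi,\xi')\sim\mu$ and then $z\sim\pi_{F(\xi,\xi')}$. Under this law, $H(z)=F(\xi,\xi')$ almost surely.

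**Proposition 4.1 (Proxy Invariance).** *Couple a $\Lambda$-stable proxy system with a $\Lambda$-hiding label system, and let $\rho\ne0$ be a square-integrable function of the proxies. The supremum of its absolute correlation with admissible unit-norm products is $\sigma(\rho)$, and every maximizer has a constant label factor.*

The proof is in Appendix A. By induction, the $r$-th iterate of any greedy run on the target $H$ is a matrix in $(\xi,\xi')$ of rank at most $r$. Its error is therefore at least the best rank-$r$ error for $F$, however simple $H$ may be.

## 5. Theoretical Analysis

### 5.1 A Single Signed Product

Choose smooth functions $\varphi,\chi$ on $[0,1]$ with $\varphi(0)=\chi(0)=0$. Let $\varphi=-1$ on $[\frac14,\frac12]$, $\varphi=1$ on $[\frac34,1]$ and $\chi=1$ on $[\frac12,1]$, with both functions monotone on each remaining interval. Set

$$f^\star(\mathbf x)=\prod_{j=1}^4\varphi(x_j)\prod_{j=5}^p\chi(x_j).$$

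This target is anchored, and $\|D_{(1,\dots,1)}f^\star\|_{L^1}=81$.

**Theorem 5.1.** *Let $p\ge6$, and let $1=\varepsilon_1\ge\varepsilon_2\ge\cdots$ tend to zero. There is an absolutely continuous $P_X$ such that, for every greedy run on $f^\star$ over $\mathcal D^+$:*

1. *a maximizer exists at every step;*
2. *the factors of each selected product in $x_1,\dots,x_4$ are almost surely constant;*
3. *for all $r\ge1$,*
$$\|f^\star-f_r\|^2\ge\frac{\varepsilon_r}{3r+4}.$$

*If $\varepsilon_r$ is eventually zero, the same holds for the dictionary of nonnegative step-function products.*

The proof, in Appendix B, couples the parity of four signs to the equality of two proxies. Taking $\varepsilon_k=1$ for $k\le r$ and $\varepsilon_k=0$ afterwards shows that the OGA satisfies

$$\frac1{\sqrt{3r+4}}\le\sup_{P_X}\|f^\star-f_r\|_{L^2(P_X)}\le\frac{162}{\sqrt r}.$$

A single distribution attains this order up to any prescribed factor that decreases to zero.

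Both positivity and dependence are needed in this example. Over $\mathcal D^\pm$, the OGA stops after one step. Under the product of the marginals of $P_X$, the OGA over $\mathcal D^+$ stays in a 16-dimensional space by Lemma A.1, so it stops within 16 steps.

The positive model class itself is adequate. Taking a fourth difference gives

$$\prod_{j=1}^4z_j=\frac{32}{3}\sum_{i=-2}^2(-1)^i\binom4{i+2}\prod_{j=1}^4\Bigl(1+\frac{iz_j}4\Bigr),$$

so five strictly positive products represent $f^\star$ on the support.

Part 2 also bears on interpretation. The partial dependence curve of a product is proportional to the corresponding factor (Liu and Hiabu, 2026, Proposition 5.1). For $x_1,\dots,x_4$, these curves are therefore flat on the support for every selected product, even as the OGA error tends to zero. They describe the fit faithfully, but give no sign that a one-term explanation exists.

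### 5.2 A Smooth Target under a Bounded Density

The distributions above concentrate near a diagonal, and their densities have no uniform bound. The next result removes this concentration at a subpolynomial cost.

**Theorem 5.2.** *Let $p\ge4$. There are an anchored $f\in C^\infty([0,1]^p)$, a distribution $P_X$ and an absolute constant $C$ with the following properties.*

1. *The density of $P_X$ takes values in $\{0,1,2\}$, and any three features are independent and uniform on $[0,1]$.*
2. *For every $s>0$, signed sums of $r$ nonnegative products approximate $f$ uniformly with error $O(r^{-s})$.*
3. *In every greedy run over $\mathcal D^+$ or over $\mathcal D^\pm$, maximizers exist at every step, and*
$$\|f-f_r\|\ge r^{-1/2}\exp\bigl(-C(\log2r)^{3/4}\bigr)\qquad\text{for all }r\ge1 .$$

Together with (1), this gives an OGA error of $r^{-1/2-o(1)}$.

The main ingredient is an $N\times N$ sign matrix whose singular values are all at least one, but which is $N^{o(1)}$-stable under the *uniform* measure. Two label features with $N^{o(1)}$ values then suffice to hide it. The target only has to resolve the label values, so making it smooth costs a factor $N^{o(1)}$. Appendix C gives the proof.

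## 6. Discussion

*Limitations.* The results concern the algorithm analyzed in (1), which selects one product at a time by exact population-level maximization. They do not analyze TSL's bagged split search, or joint optimization of the two products in a stage. Both distributions vanish on a set of positive volume. Theorem 5.2 determines the exponent, but not the subpolynomial factor.

*Future work.* Our constructions do not cover $p=2,3$, or densities bounded away from zero. The latter case includes the uniform distribution, where an exact proxy is unavailable and a different argument would be needed.

## 7. Conclusion

For $p\ge4$, the exponent in the greedy guarantee for TSL cannot be raised by assuming more smoothness, a bounded density or three-wise independence. For $p\ge6$, positivity turns a one-step problem into one of worst-case order $r^{-1/2}$. In these dimensions, a better exponent requires other restrictions on the problem or a different selection rule.

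## Appendix A. Invariance and Discretization

**Proof of Proposition 4.1.** Point indicators are admissible, so $\sigma(\rho)>0$. Consider an admissible product $g(\xi,\xi')w(z)$ of finite nonzero norm, with $w$ nonconstant. Put $D_t=\|g\mathbf 1_t\|_\mu$ and take $c$ from (3). Then $\|gw\|^2=\sum_tq_tD_t^2$, and

$$\langle\rho,gw\rangle=\sum_tm_t\langle\rho,g\mathbf 1_t\rangle_\mu=c\langle\rho,g\rangle_\mu+\sum_t(m_t-c)\langle\rho,g\mathbf 1_t\rangle_\mu .$$

By (2) and (3), $|\langle\rho,gw\rangle|<\sigma(\rho)\|gw\|$.

A value $D_t$ can be infinite only if $q_t=0$. In that case $m_t=0$, and letting $D_{-t}\to0$ in (3) forces $c=0$. The terms involving $D_t$ are then absent, and the same conclusion holds. Finally, the products with constant $w$ have supremum $\sigma(\rho)$. ∎

The next lemma transfers discrete examples to the cube. Give each axis countably many disjoint intervals, called *cells*, and call a product of cells a *box*. Let $P$ be a finite measure whose density is constant on each box and zero elsewhere. Let $B=\prod_jb_j(x_j)$, where each $b_j$ is bounded, nonnegative and of positive norm on every cell. Let $\mathcal H_0\subset L^2(P)$ consist of the functions $B\phi$ with $\phi$ constant on boxes.

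**Lemma A.1.** *If $0\ne\rho\in\mathcal H_0$, then restricting the dictionary to products $B\prod_j\tilde h_j$ with admissible, cellwise constant factors $\tilde h_j$ changes neither the supremum of the correlation with $\rho$ nor the set of maximizers.*

*Proof.* Let $g=\prod_jh_j\in L^2(P)$. If $h_j$ is not square-integrable on a cell $J$, then $g$ vanishes almost everywhere on each box of positive mass over $J$. We may therefore set $h_j=0$ on $J$.

By Fubini's theorem on each box, the orthogonal projection of $g$ onto $\mathcal H_0$ is $B\prod_j\tilde h_j$, where

$$\tilde h_j=\frac{\int_Jh_jb_j}{\int_Jb_j^2}\quad\text{on }J.$$

This product is admissible and has the same inner product with $\rho$. Its norm is strictly smaller unless it equals $g$. ∎

Thus greedy selection in $\mathcal H_0$ is discrete greedy selection, with each box weighted by its mass under $B^2\,dP$.

## Appendix B. Proof of Theorem 5.1

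In this appendix, admissible means nonnegative.

### B.1 The Labels

**Lemma B.1.** *The label system $Z=\{\pm1\}^4$, $H(z)=z_1z_2z_3z_4$ is $2$-hiding.*

*Proof.* After scaling, a nonconstant nonnegative product is $w=\prod_j(1+a_jz_j)$, where $|a_j|\le1$ and not all $a_j$ vanish. Put $A=\prod_ja_j$ and $Q=\prod_j(1+a_j^2)$. Flipping $z_1$ exchanges the two signs $t$, so we may assume $A=a^4$ with $a\in[0,1]$. Then

$$m_\pm=1\pm A,\qquad q_\pm=Q\pm16A .$$

Take $c=1-A$ and write $D=(D_+^2+D_-^2)^{1/2}$. Inequality (3) becomes

$$(1-A)D+4AD_+<\sqrt{q_-D^2+32AD_+^2}. \tag{4}$$

If $a=0$, this holds because $q_-=Q>1$. If $a=1$, then $q_-=0$ and it reads $4D_+<\sqrt{32}\,D_+$.

Let $0<a<1$. Hölder's inequality gives $Q\ge(1+a^2)^4$, so

$$q_-\ge(1-a^2)^2\bigl((1+a^2)^2+4a^2\bigr)\ge(1-A)^2(1+a^2),$$

where the last step uses $4\ge(1+a^2)^2$. By Cauchy–Schwarz, the squared ratio of the left side of (4) to the right side is at most

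$$\frac{(1-A)^2}{q_-}+\frac A2\le\frac1{1+a^2}+\frac{a^4}2<1,$$

since $a^2(1+a^2)<2$. ∎

### B.2 The Proxies

For each $k\ge1$ with $\omega_k:=\varepsilon_k-\varepsilon_{k+1}>0$, take a block of $N=2k+2$ indices, with different blocks disjoint. Within this block, give each diagonal pair mass $5\omega_k/(6N)$ and each off-diagonal pair mass $\omega_k/(6N(N-1))$. Pairs from different blocks have mass zero. This defines a probability measure $\mu$. Let $F=1$ on the diagonal and $F=-1$ elsewhere.

**Lemma B.2.** *This system is $2$-stable, and $\sigma(\rho)$ is attained for every $\rho\ne0$.*

*Proof.* Write $\sigma=\sigma(\rho)$. Let $S$ contain each index independently with probability $1/2$, and put $g_S=g\mathbf 1_{S\times S^c}$. This is an admissible product, with $\mathbb Eg_S=g\mathbf 1_-/4$ and $\mathbb E\|g_S\|_\mu^2=\|g\mathbf 1_-\|_\mu^2/4$. Hence

$$|\langle\rho,g\mathbf 1_-\rangle_\mu|\le4\sigma\,\mathbb E\|g_S\|_\mu\le2\sigma\|g\mathbf 1_-\|_\mu. \tag{5}$$

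For the diagonal, let $g=u\otimes v$, $h=\sqrt{uv}$ and $g'=h\otimes h$. Then $g\mathbf 1_+=g'-g'\mathbf 1_-$. In every row and column, the off-diagonal mass is one fifth of the diagonal mass. The inequality $2h(\xi)^2h(\xi')^2\le h(\xi)^4+h(\xi')^4$ therefore gives $\|g'\mathbf 1_-\|_\mu^2\le\|g\mathbf 1_+\|_\mu^2/5$. Applying (5) to $g'$ yields

$$|\langle\rho,g\mathbf 1_+\rangle_\mu|\le\frac{\sqrt6+2}{\sqrt5}\,\sigma\|g\mathbf 1_+\|_\mu\le2\sigma\|g\mathbf 1_+\|_\mu .$$

For attainment, note that the nonnegative matrices of rank at most one on a block form a closed cone. Let $G_k$ be a nearest point of this cone to the restriction of $\rho$ to block $k$. Then $\langle\rho,G_k\rangle_\mu=\|G_k\|_\mu^2$, and $\langle\rho,g\rangle_\mu\le\|G_k\|_\mu\|g\|_\mu$ for every $g$ in the cone.

Since the blocks share no rows or columns, $\sum_kG_k$ agrees with a product on the support of $\mu$. Its norm is at most $\|\rho\|_\mu$. If it is nonzero, Cauchy–Schwarz shows that it maximizes the normalized inner product with $\rho$. Repeat the construction for $-\rho$ and keep the better of the two. ∎

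**Lemma B.3.** *Every matrix $M$ of rank at most $r$ satisfies $\|F-M\|_\mu^2\ge\varepsilon_r/(3r+4)$.*

*Proof.* Fix a block with $k\ge r$, so that $N\ge2(r+1)$. On this block, $F-M=2(I-W)$, where $W=(M+\mathbf 1\mathbf 1^\top)/2$ has rank at most $r+1$. Let $d$ and $v$ be the mean and variance of the diagonal entries of $W$. From $(\operatorname{tr}W)^2\le(r+1)\|W\|_F^2$ we get

$$\sum_{\xi\ne\xi'}W_{\xi\xi'}^2\ge\frac{N^2d^2}{r+1}-N(d^2+v).$$

The block's contribution to the squared error, divided by $4\omega_k$, is thus at least

$$\frac56\bigl((1-d)^2+v\bigr)+\frac16\Bigl(\frac{d^2}{r+1}-\frac{d^2+v}N\Bigr)\ge\frac56(1-d)^2+\frac{d^2}{12(r+1)}\ge\frac1{6/5+12(r+1)} .$$

The contribution is therefore at least $\omega_k/(3r+4)$. Now use $\sum_{k\ge r}\omega_k=\varepsilon_r$. ∎

### B.3 Embedding in the Cube

Couple the two systems. Divide $[\frac12,1]$ into intervals, one for each proxy index, with lengths proportional to the marginal masses. Given $(z,\xi,\xi')$, draw the coordinates independently and uniformly from the following sets:

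- for $j\le4$, draw $X_j$ from $[\frac14,\frac12]$ if $z_j=-1$, and from $[\frac34,1]$ if $z_j=1$;
- draw $X_5$ and $X_6$ from the intervals of $\xi$ and $\xi'$;
- for $j>6$, draw $X_j$ from $[\frac12,1]$.

The resulting law is absolutely continuous, and $f^\star(X)=H(z)=F(\xi,\xi')$ almost surely.

Lemma A.1 with $B=1$ identifies the greedy runs with those of the coupled system. By Lemmas B.1 and B.2, Proposition 4.1 and induction, maximizers exist and have constant label factors. Each label cell belongs to a box of positive mass on which the maximizer is a nonzero constant, so its original label factors agree almost everywhere with their cell averages. This proves parts 1 and 2.

The iterate $f_r$ is a proxy matrix of rank at most $r$, so Lemma B.3 gives part 3. If $\varepsilon_r$ is eventually zero, there are finitely many cells. All maximizers are then step-function products, and the two dictionaries have the same runs. ∎

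## Appendix C. Proof of Theorem 5.2

All statements in this appendix hold for both dictionaries. We write $\|\cdot\|_*$ for the trace norm of a matrix.

### C.1 Proxies with the Uniform Measure

**Lemma C.1.** *Let $m\ge1$, $N=2^{m^2}$ and $\Lambda_m=8(8m+4)^{m/2}$. There is an $N\times N$ sign matrix $T$ such that*

$$F_m=\begin{pmatrix}T&-T\\-T&T\end{pmatrix},$$

*with the uniform measure $\mu$, is $\Lambda_m$-stable. Moreover, $\|F_m-M\|_\mu^2\ge1/(2N)$ whenever $\operatorname{rank}M\le N/2$.*

*Proof.* **Construction.** Put $b=2^m$ and $\tau=2m+1$. In a random tournament on $b$ vertices, the expected number of transitive subtournaments of size $n=\tau+1$ is at most $b^n2^{-n(n-1)/2}<1$. Fix a tournament with none, and encode it by signs $E(k,l)=-E(l,k)$ for $k\ne l$.

Define $T_d$ on words in $[b]^d$ as follows. Its diagonal entries are $1$. For distinct words, $T_d(\xi,\xi')=E(\xi_i,\xi'_i)$, where $i$ is the first position at which they differ. Take $T=T_m$.

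**Rank bound.** Since $T-I$ is skew-symmetric, every singular value of $T$ is at least $1$. Hence $F_m$ has $N$ singular values of size at least $2$. By the Eckart–Young theorem, $\|F_m-M\|_\mu^2\ge4(N/2)/(2N)^2=1/(2N)$.

**A trace-norm estimate.** Let $L_0=1$ and $L_d=\sqrt b+\sqrt{2\tau}\,L_{d-1}$. We claim that for all real $u,v$ and both signs $t$, the matrix $G(\xi,\xi')=u(\xi)v(\xi')\mathbf 1\{T_d(\xi,\xi')=t\}$ satisfies

$$\|G\|_*\le L_d\|G\|_F. \tag{6}$$

The case $d=0$ is immediate. For $d\ge1$, partition rows and columns by their first letter. Let $G_k$ be the diagonal blocks and $G_{\rm off}$ the remainder. Rows of $G_{\rm off}$ with the same first letter are multiples of one vector. Thus $G_{\rm off}$ has rank at most $b$, and $\|G_{\rm off}\|_*\le\sqrt b\,\|G\|_F$.

Let $U_k,V_k$ be the Euclidean norms of $u,v$ on words beginning with $k$, and put $y_k=\|G_k\|_F\le U_kV_k$. Form a graph on $\{k:y_k>0\}$ by joining $k$ and $l$ whenever

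$$E(k,l)=t\quad\text{and}\quad U_k/V_k\ge U_l/V_l .$$

For such an edge, block $(k,l)$ of $G$ has squared norm

$$U_k^2V_l^2\ge U_kV_kU_lV_l\ge y_ky_l .$$

In an independent set of this graph, $E(k,l)=t$ implies $U_k/V_k<U_l/V_l$. Such a set is a transitive subtournament, so it has at most $\tau$ vertices.

The Motzkin–Straus theorem states that, for a graph with independence number at most $\tau$ and nonnegative weights $y_k$,

$$\Bigl(\sum_ky_k\Bigr)^2\le\tau\Bigl(\sum_ky_k^2+2\sum_{\text{edges }\{k,l\}}y_ky_l\Bigr).$$

Here the right side is at most $2\tau\|G\|_F^2$. By induction, $\sum_k\|G_k\|_*\le L_{d-1}\sqrt{2\tau}\,\|G\|_F$, which proves (6). Since $\sqrt{2\tau}\ge2$, summing the recursion gives

$$L_m\le2\sqrt b\,(2\tau)^{m/2}=\Lambda_m/4 .$$

**Stability.** Applying (6) to the four blocks of $F_m$ gives $\|g\mathbf 1_t\|_*\le2L_m\|g\mathbf 1_t\|_F$ for every product $g$. The singular value decomposition of $g\mathbf 1_t$ then gives (2) for signed products, with constant $2L_m$.

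A signed product $u\otimes v$ is a signed sum of four nonnegative products with disjoint supports. The signed value of $\sigma(\rho)$ is therefore at most twice the nonnegative value. Thus (2) holds in both cases with constant $4L_m\le\Lambda_m$. ∎

### C.2 Hadamard Labels

**Lemma C.2.** *For each $\Lambda\ge1$, there is a $\Lambda$-hiding label system on $[K]\times[K]$ such that $K\le16(4000\Lambda)^6$ and $H$ has zero row and column sums.*

*Proof.* Let $k$ be the least multiple of three with $2^{k/6}\ge4000\Lambda$. Put $K=2^{k+1}$ and $\eta=2^{-k/2}$. On $\{\pm1\}\times\{0,1\}^k$, define

$$H\bigl((s,a),(s',a')\bigr)=ss'(-1)^{a\cdot a'} .$$

In this proof, unmarked norms, means and variances refer to uniform measures. The row and column sums of $H$ vanish, and orthogonality of characters gives

$$|\mathbb E\,\alpha(i)H(i,j)\beta(j)|\le\eta\sqrt{\operatorname{Var}\alpha\,\operatorname{Var}\beta}. \tag{7}$$

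The measure $\pi_t$ has density $1+tH$ and uniform marginals.

Let $w=\alpha\otimes\beta$ be a nonconstant real product, scaled so that $\|\alpha\|=\|\beta\|=1$. Put $\nu=\operatorname{Var}\alpha+\operatorname{Var}\beta\in(0,2]$ and $V_t=q_t-m_t^2$.

**Step 1: the product varies on both level sets.** We show that

$$V_t\ge m_t^2\nu/64 . \tag{8}$$

This is immediate if $m_t=0$ or $V_t>m_t^2/32$, so assume neither holds.

Under $\pi_t$, let $R_i$ be the conditional mean of $w$ given $i$, and let $v_i$ be the conditional variance of $\beta(j)$ given $i$. The conditional density is at most $2$, so $R_i^2\le2\alpha(i)^2$ and $v_i\le2\operatorname{Var}\beta$. The law of total variance and (7) give

$$\mathbb Ev_i\ge(1-\eta^2)\operatorname{Var}\beta\ge\tfrac34\operatorname{Var}\beta .$$

By Chebyshev's inequality, the rows with $|R_i|<|m_t|/2$ have mass at most $4V_t/m_t^2\le1/8$. They contribute at most $\frac14\operatorname{Var}\beta$ to $\mathbb Ev_i$. On every other row, $\alpha(i)^2\ge m_t^2/8$. Consequently,

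$$V_t\ge\mathbb E[\alpha(i)^2v_i]\ge m_t^2\operatorname{Var}\beta/16 .$$

The same bound holds with $\alpha$ in place of $\beta$, and (8) follows. Since $(1+x)^{-1/2}\le1-x/3$ on $[0,1/32]$, we obtain

$$|m_t|\le(1-\nu/200)\sqrt{q_t}. \tag{9}$$

**Step 2: the two means are close.** Put $\delta=8\eta^{1/3}\nu$. We find a $c$ such that

$$|m_t-c|\le\delta\sqrt{q_t}\qquad\text{for both }t. \tag{10}$$

If $\nu\le1/2$, take $c=\mathbb E\alpha\,\mathbb E\beta$. Then $c^2\ge1-\nu\ge1/2$, and (7) gives $|m_t-c|\le\eta\nu/2$. Hence $\sqrt{q_t}\ge|m_t|\ge1/2$, which proves (10).

If $\nu>1/2$, put $\gamma=\eta^{2/3}$, so that $\gamma K$ is an integer. Let $S$ and $S'$ consist of $\gamma K$ indices with the largest values of $|\alpha|$ and $|\beta|$, respectively. Put $\alpha_0=\min_S|\alpha|$ and $\beta_0=\min_{S'}|\beta|$. Let $\alpha',\beta'$ be obtained by setting the factors to zero on $S,S'$, and take $c=\mathbb E\alpha'\,\mathbb E\beta'$.

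The removed rows and columns have $\pi_t$-mass at most $2\gamma$. Cauchy–Schwarz and (7) therefore give

$$|m_t-c|\le\sqrt{2\gamma q_t}+\eta\alpha_0\beta_0 .$$

By (7) again, $\pi_t(S\times S')\ge\gamma^2-\eta\gamma\ge\gamma^2/4$, so $\alpha_0\beta_0\le2\sqrt{q_t}/\gamma$. Thus $|m_t-c|\le(2+\sqrt2)\eta^{1/3}\sqrt{q_t}$, which proves (10).

**Step 3: conclusion.** By (9) and (10), $|c|\le(1-\nu/200+\delta)\sqrt{q_t}$ for both $t$. The left side of (3) is therefore at most

$$\Bigl(1-\frac\nu{200}+(1+\sqrt2\Lambda)\delta\Bigr)\sqrt{q_+D_+^2+q_-D_-^2}.$$

The first factor is less than one, because $(1+\sqrt2\Lambda)\delta\le8(1+\sqrt2)\nu/4000<\nu/200$. ∎

### C.3 The Distribution and the Target

First let $p=4$. For each $m\ge1$, take $F_m$ and $N_m=2^{m^2}$ from Lemma C.1. Take $H_m$ and $K_m$ from Lemma C.2 with $\Lambda=\Lambda_m$. Then $\log K_m=O(m\log2m)$.

Fix $\psi\in C^\infty(\mathbb R)$ that is positive on $(0,1)$, zero elsewhere, symmetric about $1/2$, and satisfies $\int\psi^2=1$. For an interval $J$, let $\psi_J$ be $\psi$ composed with the increasing affine map from $J$ to $[0,1]$. Thus $\int\psi_J^2=|J|$.

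Let $I_m=[2^{-m},2^{1-m})$ and $Q_m=I_m^4$. Divide the sides of $Q_m$ into cells as follows.

- On axes 1 and 2, use $K_m$ intervals $J_{m,i}$ of equal length.
- On axes 3 and 4, use $2N_m$ intervals of equal $\psi_{I_m}^2$-mass. Index them so that cells $\xi$ and $N_m+\xi$ are mirror images, and hence have equal length.

Regard $H_m$ and $F_m$ as functions on these cells. Define the density of $P_X$ to be $1+H_m(x_1,x_2)F_m(x_3,x_4)$ on $Q_m$, and $1$ outside the cubes.

Integrating this density over any one coordinate gives $1$. For axes 1 and 2, this follows from the zero sums of $H_m$. For axes 3 and 4, it follows from the opposite signs of $F_m$ on mirror cells. This proves part 1.

Put $a_m=\exp(-m^{3/2})$ and

$$f(\mathbf x)=\sum_{m\ge1}a_m\sum_{i,j=1}^{K_m}H_m(i,j)\,\psi_{J_{m,i}}(x_1)\psi_{J_{m,j}}(x_2)\psi_{I_m}(x_3)\psi_{I_m}(x_4).$$

Derivatives of order $s$ of the $m$-th term are bounded by $C_sa_m(2^mK_m)^s$, which is summable in $m$ for every $s$. Hence $f$ is $C^\infty$. It is anchored because every term is.

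The first $n$ terms use $\sum_{m\le n}K_m^2=\exp(O(n\log2n))$ nonnegative products, and the remainder is uniformly $O(\exp(-(n+1)^{3/2}))$. Choosing the largest $n$ allowed by a budget of $r$ products proves part 2.

### C.4 Every Step Uses One Cube

Let $\rho\ne0$ vanish outside the cubes. Let $\sigma_m$ be the supremum of its absolute correlation with dictionary elements supported in $Q_m$. Since $\sigma_m\le\|\rho\mathbf 1_{Q_m}\|\to0$, the maximum $\sigma_*=\max_m\sigma_m>0$ exists.

For an admissible product $g=\prod_jh_j\in L^2(P_X)$, put

$$y_m=\|g\mathbf 1_{Q_m}\|,\qquad e_{jm}=\int_{I_m}h_j^2 .$$

The density is at most $2$, so $y_m^2\le2\prod_je_{jm}$.

Suppose $m<n$ and $y_my_n>0$. There are fourteen product sets whose sides are $I_m$ or $I_n$, with both intervals occurring. The density is $1$ on each of them. They form seven complementary pairs, and by the arithmetic–geometric mean inequality each pair contributes at least

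$$2\Bigl(\prod_je_{jm}e_{jn}\Bigr)^{1/2}\ge y_my_n$$

to $\|g\|^2$. Different pairs $\{m,n\}$ give disjoint sets. Therefore

$$\|g\|^2\ge\sum_my_m^2+7\sum_{m<n}y_my_n\ge\Bigl(\sum_my_m\Bigr)^2,$$

and

$$|\langle\rho,g\rangle|\le\sum_m\sigma_my_m\le\sigma_*\|g\| .$$

For $g\ne0$, equality forces exactly one $y_m$ to be nonzero, and that value must equal $\|g\|$. Thus the overall supremum is $\sigma_*$, and every maximizer is supported in a single cube.

### C.5 The Lower Bound

On $Q_m$, apply Lemma A.1 with

$$B_m=\Bigl(\sum_i\psi_{J_{m,i}}(x_1)\Bigr)\Bigl(\sum_j\psi_{J_{m,j}}(x_2)\Bigr)\psi_{I_m}(x_3)\psi_{I_m}(x_4).$$

All boxes of $Q_m$ have the same Lebesgue integral of $B_m^2$. Their masses under $B_m^2\,dP_X$ are therefore $16^{-m}$ times those of the coupled law of $F_m$ and $H_m$. Moreover, $f=a_mB_mF_m$ almost surely on $Q_m$.

We claim that $f_r$ vanishes outside the cubes, and that on each $Q_m$ it equals $B_m$ times a proxy matrix of rank at most $r$. This holds for $r=0$.

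Given the claim for $r$, Section C.4 places every maximizer in one cube $Q_m$. Lemma A.1 and Proposition 4.1 show that it is $B_m$ times a proxy product. A maximizer exists because the unit-norm admissible proxy products under a finite uniform measure form a compact set. This proves the claim for $r+1$, whatever coefficients the run chooses.

Now let $m$ be least with $N_m\ge2r$. Then $N_m\le4^mr$ and $m\le1+\sqrt{\log_22r}$. Applying the rank bound of Lemma C.1 on $Q_m$ gives

$$\|f-f_r\|\ge\frac{a_m4^{-m}}{\sqrt{2N_m}}\ge\frac{\exp(-m^{3/2})\,8^{-m}}{\sqrt{2r}}\ge r^{-1/2}\exp\bigl(-C(\log2r)^{3/4}\bigr).$$

This proves part 3 for $p=4$.

For $p>4$, add independent uniform coordinates and multiply $f$ by $\prod_{j>4}\psi(x_j)$. Parts 1 and 2 are preserved. By induction and the equality case of Cauchy–Schwarz, each additional factor of a maximizer is proportional to $\psi$. The runs and their errors are therefore those of the four-dimensional example. ∎
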